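\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\yield}{yield}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\spl}{split}
\newcommand{\End}{\mathtt{end}}
\newcommand{\id}{\mathtt{id}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{exam}{Example}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Logical Hidden Markov Models\\ Capture the Probabilistic IO Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logical hidden Markov models (LOHMMs) emit one symbol per transition. They are
known to reproduce the distribution of every consistent probabilistic
context-free grammar (PCFG).

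We extend this result to all levels of the inside-out (IO) hierarchy. More
generally, if the random derivation tree of a PCFG is passed through any fixed
sequence of total deterministic attributed or macro tree transducers, then the
distribution of the resulting string is exactly that of a LOHMM. This covers
probabilistic tree-adjoining, multiple context-free, parallel multiple
context-free and IO macro grammars. For outside-in evaluation, the statement
fails already at the level of macro grammars.
\end{abstract}

\section{Introduction}
Logical hidden Markov models (LOHMMs), introduced by Kersting, De Raedt, and
Raiko (2006), are hidden Markov models whose states and outputs are logical
atoms. A state may contain terms of any depth and can therefore hold a stack.
Kersting et al.\ used this to prove their expressivity result, Theorem~2 of
their paper: the distribution of every consistent probabilistic context-free
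grammar (PCFG) is the distribution of a LOHMM. Many sequences, however, have
dependencies that a stack cannot track. Think of a shell with a command
$\mathtt{redo}$ that replays the whole history, as in
$\mathtt{emacs},\mathtt{ls},\mathtt{redo},\mathtt{emacs},\mathtt{ls}$.
Copying and crossing dependencies are described by parallel multiple
context-free grammars (Seki, Matsumura, Fujii, \& Kasami, 1991), by macro
grammars (Fischer, 1968), and by the infinite \emph{IO hierarchy} above them
(Engelfriet \& Schmidt, 1977--78; Damm, 1982). The context-free languages are
the lowest level of this hierarchy.

The obstacle to encoding such grammars is timing. A LOHMM must emit a symbol in
every transition, and a transition inspects only a bounded part of the state.
So the model cannot first build a derivation tree and then print its string.
Nor can it guess the string and check it afterwards, because failed checks
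would take probability away from the correct strings. For PCFGs, the Greibach
normal form removes the obstacle. We know of no normal form that does so for
the higher levels.

In this paper, we show that LOHMMs nevertheless capture every level, with
exactly the right probabilities. The key idea is to work with \emph{sketches}
of trees. A sketch keeps a few nodes and remembers only finite-state
information about the parts between them. The first $n$ output symbols turn out
to be determined by a sketch with $O(n)$ nodes, however large the derivation
tree and the intermediate results are. This sketch can be sampled, and the $n$
symbols can be computed from it, in $O(n)$ steps in the worst case.

We proceed as follows. Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:cascade} defines the grammars and states the main theorem, and
Section~\ref{sec:three} reduces it to three problems about sketches. In
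Section~\ref{sec:reach}, we apply the theorem to the IO hierarchy and show that
it cannot be extended to outside-in evaluation. Related work is the subject of
Section~\ref{sec:related}, after which we conclude. All proofs are given in the
Appendix.

\section{Preliminaries}\label{sec:prelim}
A \emph{LOHMM} $M=(\Sigma,\mu,\Delta,\Upsilon)$ has a finite first-order
alphabet $\Sigma$, a finite set $\Delta$ of \emph{abstract transitions}
$p:\mathtt{H}\xleftarrow{\mathtt{O}}\mathtt{B}$, and a finite set $\Upsilon$ of
clauses $p:\mathtt{H}\leftarrow\mathtt{start}$ that give the initial
distribution. The head $\mathtt{H}$, the output $\mathtt{O}$ and the body
$\mathtt{B}$ are atoms. The bodies are closed under greatest lower bounds, and
the probabilities of the transitions with a given body sum to one. In a ground
state, $M$ takes the most specific body that matches and draws one of its
transitions. Variables left unbound by the match are instantiated by the
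\emph{selection distribution} $\mu$. Then $M$ emits the instance of
$\mathtt{O}$ and moves to the instance of $\mathtt{H}$. As in the work of
Kersting et al., $\mu$ draws each unbound variable from a fixed distribution on
a finite set of constants that is attached to its argument position. Let $A$ be
a nonempty finite set of output symbols. For $w\in A^*$, we write $P_M(w)$ for
the probability that $M$ emits $w$ and then emits $\End$ while entering the
absorbing state $\End$.

We call $M$ \emph{plain} if no variable occurs twice in a body, distinct bodies
have no common instance, every variable of a head occurs in the body, and all
outputs are ground. A plain LOHMM makes no use of $\mu$ or of the specificity
order. Its heads may repeat variables.

\emph{Trees} are finite and labelled by a finite ranked alphabet, and $|t|$ is
the number of nodes of $t$. Every node counts as its own ancestor and
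descendant, and $\lca$ denotes the lowest common ancestor. The string
$\yield(t)$ lists, from left to right, those leaf labels of $t$ that belong to
$A$. A \emph{context} is a tree in which exactly one subtree has been replaced
by $\Box$. Its \emph{spine} consists of the proper ancestors of $\Box$, so the
empty context $\Box$ has an empty spine. We write $c[e]$ for the result of
putting $e$ in place of $\Box$ in $c$.

A property of a tree and a tuple of its nodes is a \emph{regular relation} if
it is definable in monadic second-order logic (MSO). Equivalently, a
deterministic bottom-up finite automaton recognizes it when the nodes of the
tuple are marked (Thatcher \& Wright, 1968; Doner, 1970). The tuple may be
empty. A \emph{regular relabeling} changes only the labels of a tree, in such a
way that ``node $v$ receives label $\lambda$'' is regular for each $\lambda$.

\section{Probabilistic Cascade Grammars}\label{sec:cascade}
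The grammars mentioned in the introduction have a common form. A context-free
process chooses a derivation tree, and a deterministic process turns the tree
into a string. We describe the second process by attribute equations (Knuth,
1968; F\"ul\"op, 1981).

\begin{defn}
An \emph{attributed tree transducer} has finite sets of \emph{synthesized} and
\emph{inherited} attributes. For each input symbol of rank $r$, it has one
equation defining $\alpha(0)$ for each synthesized $\alpha$, and one equation
defining $\beta(i)$ for each inherited $\beta$ and $1\le i\le r$. Here $0$
refers to the current node and $i$ to its $i$-th child. A right-hand side is a
tree over the output alphabet whose leaves may also be occurrences $\beta(0)$
and $\alpha(i)$ with $1\le i\le r$. The inherited attributes of the root are
fixed output trees. On every input tree, the dependencies among the attributes
must be acyclic. The output is the value of a designated synthesized attribute
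at the root. A \emph{stage} is a regular relabeling followed by an attributed
tree transducer.
\end{defn}

In a derivation tree of a PCFG, we label each nonterminal node with the
production applied there. A production has its probability as \emph{weight},
and a terminal has weight $1$. The weight $\wt(e)$ of a tree or context $e$ is
the product of the weights of its labels. The total weight $Z$ of all
derivation trees is at most $1$, and the PCFG is \emph{consistent} if $Z=1$.

\begin{defn}
A \emph{probabilistic cascade grammar} $G=(G_0,g_1,\ldots,g_k)$ consists of a
PCFG $G_0$ and $k\ge0$ stages with matching alphabets. For a derivation tree
$t$ of $G_0$ and $w\in A^*$, let
\[
f_G(t)=\yield\bigl(g_k(\cdots g_1(t)\cdots)\bigr)
\qquad\text{and}\qquad
P_G(w)=\sum\nolimits_{t\,:\,f_G(t)=w}\wt(t).
\]
\end{defn}
PCFGs are the case $k=0$. Stages may copy, reorder and delete without
restriction, and the sum may have infinitely many terms.

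\begin{exam}
The shell from the introduction needs one stage with one synthesized attribute:
\[
\begin{array}{ll}
0.4:S\to S\ \mathtt{emacs}\qquad & \alpha(0)=\mathtt{cat}(\alpha(1),\mathtt{emacs})\\
0.3:S\to S\ \mathtt{ls} & \alpha(0)=\mathtt{cat}(\alpha(1),\mathtt{ls})\\
0.1:S\to S\ \mathtt{redo} & \alpha(0)=\mathtt{cat}(\alpha(1),\mathtt{cat}(\mathtt{redo},\alpha(1)))\\
0.2:S\to\varepsilon & \alpha(0)=\mathtt{nil}.
\end{array}
\]
Here $\mathtt{nil}\notin A$, and the equations at terminal leaves are
irrelevant. The session
$\mathtt{emacs},\mathtt{ls},\mathtt{redo},\mathtt{emacs},\mathtt{ls}$ has
probability $0.2\cdot0.4\cdot0.3\cdot0.1$. The sessions that contain only
$\mathtt{redo}$ have the lengths $2^n-1$. Hence the language is not
context-free, and not even multiple context-free.
\end{exam}

We can now state the main result.

\begin{thm}[Expressivity]\label{thm:main}
Every probabilistic cascade grammar $G$ has a plain LOHMM $M$ such that
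$P_M(w)=P_G(w)$ for all $w\in A^*$. Every reachable state of $M$ other than
$\End$ has an applicable transition.
\end{thm}

Three comments are in order. First, the equality is exact, and it involves no
rejection or renormalization. Because $M$ is plain, all its randomness lies in
finitely many transition probabilities. Second, consistency is not assumed. If
$G_0$ is consistent, then $M$ terminates with probability one. Otherwise, it
runs forever with probability $1-Z$. Third, the theorem concerns expressivity
only. The construction passes through MSO formulas and gives no practical bound
on the size of $M$.

\section{Three Problems on Sketches}\label{sec:three}
We first make the notion of a sketch precise. A \emph{congruence} consists of
an equivalence on trees and an equivalence on contexts, both with finitely many
classes, that are compatible with the operations $c[e]$ and
$\lambda(e_1,\ldots,e_r)$. Here at most one $e_i$ is a context. The classes are
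called \emph{types}. The common refinement of finitely many congruences is
again a congruence.

A set $X$ of nodes of $t$ is \emph{closed} if it contains the root and is
closed under $\lca$. Such a set cuts the rest of $t$ into \emph{pieces}, one
for each $x\in X$ and each child position $i$ of $x$. If the $i$-th subtree of
$x$ avoids $X$, it is itself the piece. Otherwise, it has a unique topmost node
$y\in X$, and the piece is the context that remains when the subtree at $y$ is
cut off.

\begin{defn}
The \emph{sketch} of $t$ at a closed set $X$ keeps the nodes of $X$ with their
labels and replaces each piece by a \emph{hole} that records only its type. A
\emph{filling} of a sketch is a tree obtained by putting into each hole an
arbitrary tree or context of the recorded type.
\end{defn}
Every filling contains a copy of $X$. If we use a fixed representative of each
type, we get a filling of size $O(|X|)$.

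\begin{defn}
A \emph{schedule} is a regular relation that linearly orders the nodes of every
tree so that all nonempty initial segments are closed. A \emph{view} is a
schedule together with a congruence. For a given view and $j\ge1$, $\sk_j(t)$
is the sketch of $t$ at its first $\min(j,|t|)$ nodes.
\end{defn}

We describe algorithms for \emph{term machines}. These are plain LOHMMs whose
transitions need not emit anything. The predicate of the state serves as a
finite control, and its arguments serve as registers. In $O(1)$ steps, a term
machine can test the outermost functor of a term, extract an argument, apply a
functor, copy or discard a term of any size, or draw from a fixed finite
distribution. It thus has lists, stacks and unary counters. It can also keep a
\emph{cursor} in a tree by storing the current subtree and the reversed path to
the root, with the siblings along that path (Huet, 1997). Moving the cursor to a
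neighbor, or making a local change at the cursor, takes $O(1)$ steps. Numbers
are given in unary. Constants in $O(\cdot)$ depend only on the fixed grammar,
stages and views.

Call a stage \emph{padded} if each right-hand side has an output symbol at its
root. We may assume that all stages of $G$ are padded. To see this, let $\id$
be a new unary symbol and treat $g_1,\ldots,g_k$ in turn. Extend the stage to
inputs that contain $\id$: the relabeling ignores such nodes, and the equations
at these nodes pass all attributes on unchanged. This creates no cycle. Then
replace each right-hand side $\xi$ that is a bare attribute occurrence by
$\id(\xi)$. The outputs change only by inserted $\id$ nodes, so $f_G$ stays the
same.

Let $w|_n$ denote the first $n$ symbols of $w\,\End$, or all of them if there
are fewer. To produce $f_G(t)|_n$ for a random $t$ in $O(n)$ steps, we have to
solve three problems.
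\begin{description}
\item[(1) Certification:] Find a sketch of $t$ with $O(n)$ nodes that
determines $f_G(t)|_n$.
\item[(2) Sampling:] Draw larger and larger sketches of one random derivation
tree without drawing the tree first.
\item[(3) Propagation:] Compute a sketch of the output of a stage without
computing that output, which may be exponentially large.
\end{description}

For {\bf certification}, we start from the leaves that carry the first $n$
symbols and trace them back through the stages. Each stage at most doubles the
number of nodes needed, and the order in which the nodes become needed remains
regular.

\begin{thm}\label{thm:cert}
Let $f$ be a composition of padded stages followed by $\yield$. There are a
view and a positive integer $C$ such that, for every tree $t$ and every
$n\ge1$, all fillings $t'$ of $\sk_{Cn}(t)$ satisfy $f(t')|_n=f(t)|_n$.
\end{thm}

For {\bf sampling}, we refine the types until the pieces are independent given
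the sketch. The next node is then obtained by splitting one hole according to
one of finitely many distributions. Finding that hole may require a long walk,
but all walks together cross each edge only a bounded number of times.

\begin{thm}\label{thm:samp}
Fix a view and a PCFG with $Z>0$. There is a term machine that answers any
fixed increasing sequence of requests $j\ge1$ as follows. On every run, it
answers request $j$ within $O(j)$ steps with a tree $T_j$ of size $O(j)$.
Moreover, its run can be coupled with a random derivation tree $T$ with
$\Pr(T=t)=\wt(t)/Z$ so that, almost surely, every $T_j$ is a filling of
$\sk_j(T)$.
\end{thm}

For {\bf propagation}, we keep the output of the stage as an acyclic graph,
locate the $j$-th scheduled node as a path in this graph, and contract
everything that is scheduled later.

\begin{thm}\label{thm:prop}
Fix a padded stage $g$ and a view on its output alphabet. There is a
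deterministic term machine that, given $t$ and $j\ge1$, computes a filling of
$\sk_j(g(t))$ of size $O(j)$ in $O(|t|+j)$ steps.
\end{thm}

The three solutions fit together as follows. For $0\le l\le k$, let
$f_l=\yield\circ g_k\circ\cdots\circ g_{l+1}$, so that $f_0=f_G$ and
$f_k=\yield$. Let $V_l$ and $C_l$ be the view and the constant that
Theorem~\ref{thm:cert} provides for $f_l$. The generator runs in \emph{phases}
$i=0,1,2,\ldots$, and phase $i$ is
\begin{tabbing}
\hspace{4ex}\=\hspace{4ex}\=\kill
1:\> $n:=2^{i+1}-1$\\
2:\> $t_0:=$ the answer of the sampler for $G_0$ and $V_0$ to the request $C_0n$\\
3:\> {\bf for} $l=1,\ldots,k$ {\bf do}\\
4:\>\> $t_l:=$ a filling of size $O(n)$ of $\sk_{C_ln}(g_l(t_{l-1}))$ in the view $V_l$\\
5:\> {\bf return} the symbols of $\yield(t_k)|_n$ from position $2^i$ onwards
\end{tabbing}
Phase $i$ takes $O(2^i)$ steps and returns $2^i$ symbols unless the string
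ends. Hence each phase can be carried out while the symbols of the previous one
are being emitted. Appendix~\ref{app:main} turns this generator into a LOHMM.

\section{Reach and Limits of LOHMMs}\label{sec:reach}
A \emph{macro grammar} is a context-free grammar whose nonterminals take string
parameters (Fischer, 1968). Under \emph{inside-out} (IO) evaluation, the
arguments of a nonterminal are evaluated before it is rewritten. Under
\emph{outside-in} (OI) evaluation, they are substituted unevaluated. In a
probabilistic grammar, the leftmost eligible occurrence is rewritten by a rule
drawn from a fixed distribution for its nonterminal. We now show that LOHMMs
capture {\bf (1)} IO evaluation at every level, but {\bf (2)} not OI evaluation,
even for macro grammars.

\subsection{On the IO Hierarchy}
Level $k$ of the IO hierarchy is obtained from a regular tree grammar by
applying $k$ times the mapping YIELD, which evaluates formal substitution
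symbols, and then taking the yield (Engelfriet \& Schmidt, 1977--78; Damm,
1982). Level $0$ gives the context-free languages and level $1$ the IO macro
languages. The hierarchy is proper (Engelfriet \& Maneth, 2002). A
\emph{probabilistic} grammar of level $k$ has a distribution on the rules of
each nonterminal of its regular tree grammar.

\begin{cor}\label{cor:classes}
The string probabilities of each of the following are exactly those of a plain
LOHMM:
\begin{enumerate}
\item[(a)] a probabilistic parallel multiple context-free grammar;
\item[(b)] a probabilistic IO macro grammar;
\item[(c)] a PCFG whose derivation trees are passed through a composition of
total deterministic macro tree transducers and then through $\yield$;
\item[(d)] a probabilistic grammar of any level of the IO hierarchy.
\end{enumerate}
\end{cor}
Class (a) includes the linear context-free rewriting systems of every fan-out,
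and with them the tree-adjoining grammars in their usual presentation as such
systems (Vijay-Shanker, Weir, \& Joshi, 1987).

\subsection{On Outside-In Evaluation}
Consider the macro grammar
\begin{equation}\label{eq:oi}
\begin{array}{lll}
1:S\to F(a)\qquad & \tfrac12:F(x)\to x\,F(E(x))\qquad & \tfrac12:E(x)\to x\\[2pt]
 & \tfrac12:F(x)\to x & \tfrac12:E(x)\to b.
\end{array}
\end{equation}
Under IO evaluation, it has an equivalent LOHMM by Corollary~\ref{cor:classes}.
Under OI evaluation, every copy of an argument makes its own random choices, so
that $n$ output symbols can depend on quadratically many choices.

\begin{thm}\label{thm:oi}
Under OI evaluation, grammar~\eqref{eq:oi} terminates with probability one, and
its distribution is not that of any LOHMM, plain or not.
\end{thm}

\section{Related Work}\label{sec:related}
Our result draws on two lines of research: the conversion of grammars into
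automata that work from left to right, and the efficient evaluation of tree
transducers.

In the first line, the closest result is Theorem~2 of Kersting et al.\ (2006).
It is the consistent case $k=0$ of Theorem~\ref{thm:main}, and it rests on the
probabilistic Greibach normal form (Abney, McAllester, \& Pereira, 1999).
Kersting et al.\ also present a LOHMM for $\{a^nb^nc^n\mid n>0\}$. We are not
aware of an earlier encoding for any of the classes in
Corollary~\ref{cor:classes} beyond level $0$. Multiple context-free languages
are accepted by restricted tree stack automata (Denkinger, 2016), which may use
silent moves and failing runs. Lexicalization (Engelfriet, Maletti, \& Maneth,
2018) places a terminal in each rule, but it does not make the rules fire in
the order of their terminals. Book and Greibach (1970) reduce nondeterministic
linear time to real time by guessing and checking, which is what an exact
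generator cannot do.

In the second line, the closest work is that of Engelfriet, Inaba, and Maneth
(2021). They prune the intermediate trees of a composition of transducers to
size linear in the complete output. As a consequence, deterministic
compositions can be evaluated on a RAM in time linear in input plus output. We
take the idea of keeping intermediate trees small from them. The difference is
that our bounds are linear in the length of a \emph{prefix} of the output, and
that the random input is never read in full. Lohrey and Schmid (2024) enumerate
the answers to MSO queries on compressed forests, and Lohrey (2026) enumerates
the output of MSO interpretations on compressed words with constant delay. Both
are close in spirit to Theorem~\ref{thm:prop}. They work on a RAM and
preprocess a given input. Our stages are the attributed tree transducers with
look-ahead of Bloem and Engelfriet (2000). Nguy\^en (2024) surveys their
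compositions and the connection with safe higher-order transducers.

Several of our tools are known, and we include proofs only to have them in the
form we need. Lemma~\ref{lem:transfer} is the usual composition argument for
tree automata. The crossing bound in Lemma~\ref{lem:tour} is a form of the
finite-copying property of MSO transductions (Engelfriet \& Maneth, 1999).
Lemmas~\ref{lem:pull} and~\ref{lem:graph} are versions of standard facts on
attribute evaluation (see Bloem \& Engelfriet, 2000; Engelfriet et al., 2021).
Obtaining local probabilities as ratios of total weights is familiar from
weighted context-free grammars (Abney et al., 1999; Chi, 1999). The passage
from linear to real time follows the classical ideas of buffering and speed-up
(Fischer, Meyer, \& Rosenberg, 1970; Hartmanis \& Stearns, 1965).

\section{Conclusions}
We have extended the exact encoding of PCFGs as LOHMMs to all probabilistic
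cascade grammars, and thereby to the whole IO hierarchy. Pattern matching and
the copying of terms suffice for this. The extension fails for outside-in macro
grammars. Two questions remain open: whether it holds for simply typed
higher-order IO grammars without the safety restriction implicit in Damm's
hierarchy, and how small the LOHMM can be made.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Theorems~\ref{thm:cert}--\ref{thm:prop}, which are proved in the
following appendices. Assume first that $Z>0$, and let $T$ be the random tree
of Theorem~\ref{thm:samp}.

\paragraph{The phases are correct.}
The tree $t_0$ is a filling of $\sk_{C_0n}(T)$, so $f_0(t_0)|_n=f_G(T)|_n$ by
Theorem~\ref{thm:cert}. For $1\le l\le k$, the same theorem gives
\[
f_l(t_l)|_n=f_l(g_l(t_{l-1}))|_n=f_{l-1}(t_{l-1})|_n .
\]
Hence $\yield(t_k)|_n=f_G(T)|_n$. Since $T$ is the same in all phases, the
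lists returned by phases $0,1,2,\ldots$ concatenate to $f_G(T)\,\End$. By
Theorems~\ref{thm:samp} and~\ref{thm:prop}, every $t_l$ has size $O(n)$ and is
computed in $O(n)$ steps. So there is an integer $b$ such that phase $i$ takes
at most $b2^i$ steps on every run.

\paragraph{Bounded delay.}
Give the machine an additional register for an output list, and let it work in
\emph{rounds}. The first round begins by running phase $0$. Every round then
does the following. If the output list is empty, it is replaced by the result
of the last phase, and the next phase is started. Next, the current phase is
advanced by $2b$ steps, or until it is finished. Finally, the first symbol of
the output list is removed and emitted. If this symbol is $\End$, the machine
enters the state $\End$.

Unless it contains $\End$, the result of phase $i$ lasts for $2^i$ rounds.
These rounds give phase $i+1$ the $b2^{i+1}$ steps it may need, so its result
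is ready in time. Thus we have a term machine $N$ that emits $f_G(T)\,\End$ and
never gets stuck. There is a constant $\ell$ such that each round has at most
$\ell$ steps, of which exactly the last one emits.

\paragraph{One transition per round.}
Let the predicate of an atom have depth $0$. Let $h\ge1$ bound the depth of all
positions in the bodies of $N$, and put $L=\ell h+1$. A \emph{pattern} is an
atom with no variable at a depth below $L$, in which the positions of depth $L$
hold distinct variables. Up to renaming, there are finitely many patterns, and
every ground atom is an instance of exactly one.

Suppose that all variables of an atom $\mathtt{S}$ have depth greater than $h$.
Since bodies repeat no variable, a body of $N$ matches a ground instance of
$\mathtt{S}$ if and only if it matches $\mathtt{S}$ itself. Applying a
transition to $\mathtt{S}$ lowers the least depth of a variable by at most $h$.
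So we can run $N$ symbolically for $\ell$ steps from a pattern $\mathtt{B}$,
and the resulting finite tree of alternatives is correct for all ground
instances of $\mathtt{B}$.

For each pattern $\mathtt{B}\ne\End$, cut every branch of this tree at its
first emission. If all branches emit, then give $M$ a transition
$p:\mathtt{H}\xleftarrow{a}\mathtt{B}$ for each branch. Here $p$ is the product
of the probabilities on the branch, $a$ is the emitted symbol, and $\mathtt{H}$
is the atom reached. Identical transitions are merged by adding their
probabilities. If some branch does not emit, then no round of $N$ starts in an
instance of $\mathtt{B}$, and we add $1:\End\xleftarrow{\End}\mathtt{B}$. These
transitions are plain, and one transition of $M$ has the same law as one round
of $N$.

Finally, let $\mathtt{init}$ be the initial state of $N$, fix $a\in A$, and add
\[
Z:\mathtt{init}\leftarrow\mathtt{start},\qquad
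1-Z:\mathtt{loop}\leftarrow\mathtt{start},\qquad
1:\mathtt{loop}\xleftarrow{a}\mathtt{loop}
\]
with a new predicate $\mathtt{loop}$. Then
$P_M(w)=Z\cdot\Pr(f_G(T)=w)=P_G(w)$. If $Z=0$, the last two clauses alone form
the required model. \eop

\section{Regular Relations, Schedules and Tours}\label{app:tools}
A congruence \emph{preserves} a relation if, for every tree $t$, closed set $X$
and filling $t'$ of the sketch of $t$ at $X$, a tuple from $X$ satisfies the
relation in $t$ exactly when its copy does so in $t'$.

\begin{lem}\label{lem:transfer}
For any finite family of regular relations, there is a congruence that
preserves them all. It can be chosen so that, for each unary relation of the
family, its truth at a node $v$ is determined by the label of $v$, the types of
the subtrees at the children of $v$, and the type of the context above $v$.
\end{lem}
\pf Take a deterministic bottom-up automaton for one relation. Call two
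unmarked trees equivalent if they reach the same state, and two unmarked
contexts equivalent if they induce the same map on states. This is a
congruence. If all marks lie in $X$, then induction from the leaves shows that
the automaton reaches the same state at each $x\in X$ and at its copy. In
particular, this holds at the root. If only $v$ is marked, then its label and
the types at its children determine the state at $v$, and the type of the
context then determines the state at the root. For a family, take the common
refinement. \eop

\begin{lem}\label{lem:close}
Suppose that a regular relation linearly orders the nodes of every tree. Then
there is a schedule whose first $2j$ nodes include the first $j$ nodes of that
order, for every tree and all $j\ge1$.
\end{lem}
\pf Let $y_1,y_2,\ldots$ be the given order, and let $X_j$ be the least closed
set containing $y_1,\ldots,y_j$. Thus $X_0$ consists of the root. Let $w$ be
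the lowest ancestor of $y_j$ that has a descendant $y\in X_{j-1}$. For
$x\in X_{j-1}$, both $\lca(w,x)$ and $\lca(y_j,x)$ equal $w$ if $x$ is a
descendant of $w$, and both equal $\lca(y,x)$ otherwise. Hence
$X_{j-1}\cup\{w\}$ is closed and $X_j=X_{j-1}\cup\{w,y_j\}$. For $j=1$, the
node $w$ is the root, so $|X_j|\le2j$.

Order the nodes $v$ by the least $j$ with $v\in X_j$, and break ties by
preorder. This order is MSO-definable. It adds $w$ no later than $y_j$, so its
nonempty initial segments are closed. \eop

Fix a schedule, and let $x_1,\ldots,x_N$ be the nodes of $t$ in its order. The
\emph{tour} of $t$ is a sequence of \emph{actions}, each executed at a node.
The action $\bullet$ \emph{serves} the node, $\uparrow$ moves to its parent,
and a number $i$ moves to its $i$-th child. The tour has $N$ \emph{legs}. For
$j<N$, leg $j$ serves $x_j$ and then follows the shortest path to $x_{j+1}$.
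Leg $N$ serves $x_N$, climbs to the root, and ends with a final $\uparrow$
there.

The \emph{itinerary} of a node is the word of all actions executed at it, in
order. It contains $\bullet$ exactly once and ends with $\uparrow$. Let
$\hat t$ be the tree $t$ with the itineraries added to the labels.

\begin{lem}\label{lem:tour}
The lengths of the itineraries are bounded by a constant that depends only on
the schedule, and $t\mapsto\hat t$ is a regular relabeling.
\end{lem}
\pf The relation ``$y$ is the successor of $x$ in the schedule'' is recognized
by a deterministic bottom-up automaton, say with $K$ states. Fix a node $v$.
Let $x$ and $x'$ be nodes in the subtree at $v$ whose successors $y$ and $y'$
lie outside it. Suppose that marking $x$ as the first argument leads to the
same state at $v$ as marking $x'$. Since the automaton accepts $(x,y)$, it also
accepts $(x',y)$. Hence $x=x'$.

Counting the last leg, the tour therefore leaves the subtree at $v$ at most
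$K+1$ times. If $v$ is not the root, it enters the subtree equally often. So
the itinerary of a node of rank $r$ has length at most $(r+1)(K+1)+1$.

For each action $a$, the statement ``the leg starting at $x$ executes $a$ at
$v$'' is MSO-definable. The actions at $v$ are ordered by the schedule order of
$x$. One leg contributes at most one move at $v$, possibly preceded by
$\bullet$. As the number of actions is bounded, a formula can list them all and
so define each possible itinerary. \eop

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
We represent the output of a stage with sharing. Let $Q$ be a fixed finite set.
A \emph{graph over $t$} is an acyclic directed graph whose vertices are pairs
$(q,u)$, with $q\in Q$ and $u$ a node of $t$. Each vertex has a ranked label
and an ordered list of as many successors as the rank demands. The successors
of $(q,u)$ lie at $u$ or at neighbors of $u$, and one vertex at the root of $t$
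is the \emph{source}. Such a graph is described by a bounded annotation at each
node of $t$.

The \emph{unfolding} of the graph is the tree whose nodes are the paths that
start at the source. If such a path ends in $(q,u)$, we call $(q,u)$ its
\emph{origin} and $u$ its \emph{home}. It carries the label of its origin. We
will use the following fact:
\begin{equation}\label{eq:same}
\text{nodes with the same origin have identical subtrees, including all origins.}
\end{equation}

A padded stage $g$ defines a graph $D_g(t)$ over $t$. At $u$, it has one vertex
for each occurrence of an output symbol in the equations used at $u$. The fixed
trees of the inherited attributes are placed at the root. An attribute
occurrence becomes an edge to the top symbol of the right-hand side that
defines it, and this symbol exists because $g$ is padded. The source is the top
symbol for the designated attribute at the root. Then $D_g(t)$ unfolds to
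$g(t)$, and its annotation is a regular relabeling of $t$.

\begin{lem}\label{lem:pull}
Let the nodes of $t$ carry marks from a finite set. Mark each node of $g(t)$
that has origin $(q,u)$ with $q$ and with the marks of $u$. Then every regular
property of the marked tree $g(t)$ is a regular property of the marked tree
$t$.
\end{lem}
\pf Take a deterministic bottom-up automaton for the property. Since $D_g(t)$
is acyclic, exactly one assignment of states to its vertices agrees with the
transition function at every vertex. This assignment describes the run on the
unfolding. An MSO formula on $t$ can guess it, using one set variable for each
pair of an element of $Q$ and a state. It can then check the transitions and
check that the state at the source is accepting. \eop

We prove the theorem by induction on the number of stages.

\paragraph{No stage.}
Here $f=\yield$. List the leaves with labels in $A$ from left to right, and
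then all other nodes in preorder. Apply Lemma~\ref{lem:close} to get a
schedule. Choose a congruence that preserves the relations ``there is no
$A$-leaf'', ``$x$ is the first $A$-leaf'', ``$y$ is the next $A$-leaf after
$x$'' and ``$x$ is the last $A$-leaf''.

If $t$ has at least $n$ such leaves, then the first $n$ belong to
$\sk_{2n}(t)$, and their copies are the first $n$ such leaves of any filling.
If $t$ has fewer, then all of them belong to the sketch, and their copies are
all the $A$-leaves of any filling, in the same order. So $C=2$ works.

\paragraph{Induction step.}
Let $f=f'\circ g$, and let the view $V'$ and the constant $C'$ work for $f'$.
Order the nodes of $t$ as follows. The homes of nodes of $g(t)$ come first, in
the order in which they first occur along the schedule of $V'$ on $g(t)$. The
other nodes follow in preorder. By Lemma~\ref{lem:pull}, the statements ``$u$
is a home'' and ``some node with home $u$ precedes all nodes with home $v$''
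are regular in $t$. So the order is regular, and Lemma~\ref{lem:close} turns it
into a schedule.

Next, consider the following relations on $t$, for all $q,q'\in Q$, output
labels $\lambda$, child positions $i$, and types $\tau$ of $V'$:
\begin{description}
\item[(R1)] the root of $g(t)$ has origin $(q,u)$;
\item[(R2)] some node with origin $(q,u)$ has label $\lambda$;
\item[(R3)] some node with origin $(q,u)$ has an $i$-th subtree of type $\tau$;
\item[(R4)] the $i$-th subtree of some node with origin $(q,u)$ contains a node
$y$ with origin $(q',v)$ such that cutting off the subtree at $y$ leaves a
context of type $\tau$.
\end{description}
Types are computed by a bottom-up automaton, so these finitely many relations
in $u$ and $v$ are regular by Lemma~\ref{lem:pull}. Choose a congruence that
preserves them. This completes the view for $f$, and we put $C=2C'$.

Let $t'$ be a filling of $\sk_{Cn}(t)$, and write $u'$ for the copy in $t'$ of
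a node $u$ of the sketch. Let $X$ be the node set of $\sk_{C'n}(g(t))$. The
homes of the nodes in $X$ form an initial segment, of length at most $C'n$, of
the order defined above. Hence they all belong to $\sk_{Cn}(t)$.

Working from the root downwards, we assign to each $x\in X$ with origin $(q,u)$
a node $\psi(x)$ of $g(t')$ with origin $(q,u')$. By (R1), we can send the root
to the root. Suppose that $\psi(x)$ has been defined. By (R2), it has the same
label as $x$. Consider the $i$-th piece of $x$, and let $\tau$ be its type.

If the piece is a tree, then (R3) and~\eqref{eq:same} show that the $i$-th
subtree of $\psi(x)$ has type $\tau$. Otherwise, the piece is a context that
leads to some $y\in X$, say with origin $(q',v)$. Then (R4) holds for $(u,v)$
in $t$, and hence for $(u',v')$ in $t'$. By~\eqref{eq:same}, every node with
origin $(q,u')$ is a witness for (R4), and in particular $\psi(x)$ is one. So
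the $i$-th subtree of $\psi(x)$ contains a node with origin $(q',v')$ below a
context of type $\tau$. Let $\psi(y)$ be such a node.

This decomposes $g(t')$ into the nodes $\psi(x)$ and pieces of the prescribed
types. Thus $g(t')$ is a filling of $\sk_{C'n}(g(t))$, and the induction
hypothesis gives $f'(g(t'))|_n=f'(g(t))|_n$. \eop

\section{Proof of Theorem~\ref{thm:samp}}\label{app:samp}
Discard the productions of probability $0$. We work with trees and contexts
whose labels carry itineraries for the given schedule. Itineraries do not
affect weights. By Lemma~\ref{lem:tour}, the set
$R=\{\hat t\mid t\text{ is a derivation tree}\}$ is regular.

The \emph{delay} of a node is the number of actions before $\bullet$ in its
itinerary. The delay $d(c)$ of a context is the least delay of a node on its
spine, with $d(\Box)=\infty$. Since $d(c[c'])=\min(d(c),d(c'))$, and nodes off
the spine do not matter, equality of delays defines a congruence. Using
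Lemma~\ref{lem:transfer} and common refinement, choose a congruence on the
annotated alphabet such that
\begin{enumerate}
\item[(a)] it preserves membership in $R$ and the successor relation of the
schedule;
\item[(b)] equivalent pieces have the same type in the given view once their
itineraries are erased;
\item[(c)] all contexts of a type $\tau$ have the same delay $d(\tau)$.
\end{enumerate}
In this appendix, types refer to this congruence. Let $W(\tau)\in(0,\infty]$ be
the total weight of all pieces of type $\tau$.

Let $T$ have law $\wt/Z$. Let $S_j$ be the sketch of $\hat T$ at its first
$\min(j,|T|)$ nodes, with these nodes numbered in schedule order. The sketch
$S_j$ determines $S_1,\ldots,S_{j-1}$, because types can be composed. So
$(S_j)$ is a Markov chain. It eventually becomes constant, and its final value
determines $T$. We will simulate this chain.

\paragraph{The pieces are independent.}
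Let $\sigma$ be a possible value of $S_j$ that has $j$ nodes. By (a), every
filling of $\sigma$ lies in $R$. Its first scheduled node is the root, and
successors are preserved, so its first $j$ nodes are the copies of the nodes
$1,\ldots,j$ of $\sigma$, in this order. Therefore the fillings of $\sigma$ are
exactly the trees in $R$ for which $S_j=\sigma$. Moreover, such a tree
determines its first $j$ nodes and thus its pieces, so different choices of
pieces give different trees. It follows that
\begin{equation}\label{eq:prod}
\Pr(S_j=\sigma)=\frac1Z\prod_{x\text{ node of }\sigma}\wt(x)
\prod_{H\text{ hole of }\sigma}W(\tau_H),
\end{equation}
where $\wt(x)$ is the weight of the label of $x$ and $\tau_H$ is the type of
$H$. All factors are positive and the left side is at most $1$. So every
$W(\tau_H)$ is finite, even if the expected size of $T$ is infinite. Given
$S_j=\sigma$, the pieces are independent, and the piece in a hole of type
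$\tau$ has law $\wt/W(\tau)$.

\paragraph{Locating the next node.}
Consider the tour of any filling of $\sigma$ just after it has served $x_j$.
The first $j-1$ legs were shortest paths between nodes of $\sigma$. They have
not entered any tree piece. They have crossed context pieces only along the
whole spine, alternately downwards and upwards, starting downwards. If a
context piece has been crossed $m$ times, then exactly $m$ actions have been
executed at each node of its spine, and none of these was $\bullet$.

Now follow leg $j$. Suppose that it enters a tree piece $e$. Then $x_{j+1}$
lies in $e$. It is reached from the root of $e$ by following the first action
of each node until that action is $\bullet$.

Suppose next that the leg enters a context piece $c$ that has been crossed $m$
times. There are two cases.
\begin{itemize}
\item The leg crosses $c$. Then it executes one more move at every spine node,
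so $d(c)>m$.
\item The leg ends in $c$. Let $y$ be the node of $\sigma$ just below $c$. The
node $\lca(x_{j+1},y)$ lies on the spine of $c$, and it belongs to the closed
set $\{x_1,\ldots,x_{j+1}\}$. So it equals $x_{j+1}$. The next action of this
node is $\bullet$, whence $d(c)=m$. The spine nodes passed on the way have
larger delay. Thus $x_{j+1}$ is the highest spine node of delay $d(c)$ if
$d(c)$ is even, and the lowest one if $d(c)$ is odd.
\end{itemize}
Consequently, the leg ends in the first hole it meets that is either a tree
hole or a context hole with $d(\tau)=m$. If it meets no such hole, it is the
last leg, and the tree has $j$ nodes. Furthermore, the position of $x_{j+1}$ in
its piece $e$ depends on $e$ alone.

Let $\spl(e)$ consist of the label of this node, the type of the context above
it in $e$, and the types of the parts of $e$ at its children. If $e$ is a
context, exactly one of these parts is a context. For each type $\tau$ of a
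hole in which some leg can end in this way, let $\pi_\tau$ be the law of
$\spl(e)$ when $e$ has law $\wt/W(\tau)$. This is well defined, since every
piece of type $\tau$ occurs in some filling. We obtain finitely many
distributions on finite sets.

\paragraph{The machine.}
The machine stores a sketch with a cursor. At each node, it keeps the part of
the itinerary that has not yet been executed. At each context hole, it keeps
the number $m$ of crossings so far, which is bounded by Lemma~\ref{lem:tour}.
It does not store the numbering of the nodes. It starts by drawing $S_1$, which
has finitely many possible values. Then it repeatedly looks at the next action
at the cursor.
\begin{enumerate}
\item If the action is $\bullet$, the machine removes it and counts one more
served node.
\item If it is the final $\uparrow$ at the root, the simulation is complete.
\item If it leads into a context hole with $m<d(\tau)$, the machine removes it,
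increments $m$, and moves the cursor to the node at the other end of the hole.
\item Otherwise, it leads into a tree hole, for which we set $m=0$, or into a
context hole with $m=d(\tau)$. The machine draws from $\pi_\tau$ and replaces
the hole by the resulting node and holes. The new context holes get the count
$m$, and the first $m$ actions of the new node are removed. The action at the
cursor is kept.
\end{enumerate}

We claim that, when $j$ nodes have been served, the stored actions and counts
agree with the tour of every filling of the current sketch, and the sketches so
far are distributed as $S_1,\ldots,S_j$. This is clear for $j=1$. Assume it for
$j$. By the previous paragraph, rule~3 follows leg $j$ correctly until the tour
is over or the hole containing $x_{j+1}$ is reached. This hole is the same for
all fillings. By the conditional law of its piece, rule~4 then produces a
sketch with the law of $S_{j+1}$ given $S_j$. The earlier crossings ran along
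the whole spine of the old piece, so the new counts and the new remaining
itinerary are correct. The context between the cursor and the new node has
delay greater than $m$. Hence rule~3 moves the cursor to the new node, and
rule~1 serves it. This proves the claim.

Until $j$ nodes have been served, rule~4 is used at most $j-1$ times. Each use
of rule~1 or~3 removes an action from one of at most $j$ nodes. By
Lemma~\ref{lem:tour}, the simulation up to that point takes $O(j)$ steps on
every run.

To answer request $j$, the machine continues the simulation until $j$ nodes
have been served or the simulation is complete. It then copies the sketch. In
the copy, it moves the cursor to the root, puts a fixed representative into
each hole, and erases all annotations. This takes $O(j)$ steps and gives a tree
$T_j$ of size $O(j)$. For the coupling, let the simulation run to completion
and read $T$ off the final sketch. By the claim, $T$ has the required law, and
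by (b), each $T_j$ is a filling of $\sk_j(T)$. \eop

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}
A term machine stores a graph over $t$ as an annotated copy of $t$. Following
an edge of the graph then costs at most one move of the cursor.

\begin{lem}\label{lem:graph}
Given a graph $D$ over $t$, a term machine can do each of the following in
$O(|t|)$ steps.
\begin{enumerate}
\item[(a)] Compute a term for each vertex reachable from the source, provided
that this term can be obtained in $O(1)$ steps from the label of the vertex and
the terms of its successors.
\item[(b)] For a fixed regular relabeling $\rho$, compute a graph over $t$
whose unfolding is the image under $\rho$ of the unfolding of $D$.
\end{enumerate}
\end{lem}
\pf (a) Search depth-first from the source, keeping the cursor at the node of
the current vertex and a stack of the return moves. Store each finished term in
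the annotation, and copy it from there when it is needed again. Each of the
$O(|t|)$ edges is followed at most once in each direction.

(b) Take the congruence of Lemma~\ref{lem:transfer} for the unary relations
that define $\rho$. By (a), compute for each reachable vertex the type of the
tree that unfolds from it. The new vertices are the pairs $(z,\kappa)$ of such
a vertex $z$ and a context type $\kappa$. Suppose that $z$ has label $\lambda$
and successors $z_1,\ldots,z_r$ of types $\tau_1,\ldots,\tau_r$. The $i$-th
successor of $(z,\kappa)$ is
\[
\bigl(z_i,\ \kappa[\lambda(\tau_1,\ldots,\tau_{i-1},\Box,\tau_{i+1},\ldots,\tau_r)]\bigr),
\]
and the new source is the old source paired with the type of $\Box$. Along any
path from the source, the second component is the type of the context above the
corresponding node of the unfolding. So $\kappa$, $\lambda$ and
$\tau_1,\ldots,\tau_r$ determine the new label. One traversal of $t$ writes the
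new annotation. \eop

Let $s=g(t)$. The annotation describing $D_g(t)$ is a regular relabeling of
$t$. By Lemma~\ref{lem:transfer}, it can be computed by one bottom-up pass for
the types of subtrees and one top-down pass for the types of contexts. By
Lemmas~\ref{lem:tour} and~\ref{lem:graph}(b), we then obtain in $O(|t|)$ steps
a graph $D$ over $t$ that unfolds to $\hat s$.

\paragraph{Finding the last node of the sketch.}
Let $x^*$ be node number $\min(j,|s|)$ in the schedule of $s$. Cut each
itinerary into \emph{blocks}, each ending with its only $\uparrow$. The $l$-th
block of a node $v$ describes the $l$-th stay of the tour in the subtree at
$v$. Call the actions of a block other than $\uparrow$ its \emph{items}. The
item $\bullet$ stands for serving $v$. The $l'$-th occurrence of $i$ in the
whole itinerary stands for the $l'$-th stay in the $i$-th subtree, and so
refers to block $l'$ of the $i$-th child. Legs are shortest paths, so every
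stay serves some node, and every block has an item.

Define a term, the \emph{rope}, for each block of each vertex. The rope of the
item $\bullet$ is a leaf, and the rope of any other item is the rope of the
block it refers to. The rope of a block with one item is the rope of that item.
The rope of a block with several items is a node whose children are their
ropes. Each vertex has boundedly many blocks, so Lemma~\ref{lem:graph}(a)
computes all ropes in $O(|t|)$ steps. They may be exponentially large, but
copying a term takes one step.

The source has one block, and the leaves of its rope correspond, from left to
right, to the nodes of $s$ in schedule order. Every inner node of this rope has
at least two children, and its height is $O(|t|)$ because $D$ is acyclic.
Traverse the rope depth-first up to its $j$-th leaf. The traversal visits the
path to that leaf and some complete subtrees with $j-1$ leaves in total. It
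therefore takes $O(|t|+j)$ steps. If there are fewer than $j$ leaves, this is
detected within the same bound, and we take the rightmost leaf instead. In
either case, we obtain the list of child choices that leads to the leaf for
$x^*$.

Now walk through $D$, starting with the block of the source. In a block with
one item, take that item. In a block with several items, use the next choice
from the list. Go to the block that the item refers to, and stop when the item
is $\bullet$. This walk traces the path $x^*$ in $O(|t|)$ steps.

\paragraph{Selecting the nodes of the sketch.}
During the walk, make a new copy of each vertex on the path. A copy has the
same successors as its original, except that the edge used by the path leads to
the next copy. Mark the last copy, and make the first copy the source. The path
repeats no vertex, so this at most doubles $Q$. The new graph unfolds to
$\hat s$ with exactly the node $x^*$ marked.

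The property ``$x$ equals or precedes a marked node in the schedule'' is
regular. By Lemma~\ref{lem:graph}(b), we obtain a graph over $t$ that unfolds
to $s$ with exactly the nodes of $\sk_j(s)$ flagged as \emph{selected}.

\paragraph{Contracting the rest.}
Apply Lemma~\ref{lem:graph}(a) once more. If the tree that unfolds from a
vertex has no selected node, the term of the vertex is the type of this tree.
Otherwise, the tree has a unique topmost selected node, and the term is a pair.
It consists of the type of the context above that node and the sketch of the
subtree at that node.

These terms can be computed locally. A selected vertex takes the type of $\Box$
and forms a sketch from its label and the terms of its successors. At an
unselected vertex, at most one successor position carries a pair, because the
selected set is closed. If none does, the vertex combines the tree types. If
one does, the vertex extends the context type and copies the sketch.

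The source is selected, so its term contains $\sk_j(s)$, which has size $O(j)$.
One traversal replaces the holes by fixed representatives of their types. The
total number of steps is $O(|t|+j)$. \eop

\section{Proof of Corollary~\ref{cor:classes}}
By Theorem~\ref{thm:main}, it suffices to write each model as a cascade
grammar. In (a) and (b), $G_0$ has one production for each rule, with the same
probability. Its right-hand side lists the nonterminal occurrences of the rule,
followed by a private terminal that identifies the rule. Concatenation and the
empty string are represented by the output symbols $\mathtt{cat}$ and
$\mathtt{nil}$. Attributes that are not needed get the value $\mathtt{nil}$.

(a) A rule defines each component of a tuple of strings as a concatenation of
terminals and components of the tuples of its children. Use one synthesized
attribute for each component.

(b) Under IO evaluation, each nonterminal occurrence in a rule is rewritten
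exactly once, before its value is copied or discarded. So terminating
derivations correspond to the derivation trees of $G_0$, with the same
probabilities. Use one inherited attribute for each parameter position and one
synthesized attribute for the value. The value of a node is given by the
right-hand side of its rule, and a parameter of a child is given by the
corresponding argument. In both expressions, the outermost nonterminal calls
are replaced by the values of the respective children. The parameters of a
child depend only on the parameters of its parent and on children that are
evaluated earlier. Hence the dependencies are acyclic on all trees.

(c) The function computed by a total deterministic macro tree transducer is a
composition of two attributed tree transducers (Engelfriet \& Vogler, 1985;
F\"ul\"op \& Vogler, 1998).

(d) A probabilistic regular tree grammar is a PCFG followed by a tree
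homomorphism on its derivation trees. Tree homomorphisms and YIELD mappings are
computed by total deterministic macro tree transducers (Engelfriet \& Vogler,
1985). So this is a special case of (c). \eop

\section{Proof of Theorem~\ref{thm:oi}}
Under OI evaluation, $F$ is rewritten exactly $n\ge1$ times with probability
$2^{-n}$. In that case, the output has $n$ symbols, which are derived
independently from $a,E(a),\ldots,E^{n-1}(a)$. Each of these derivations is
finite, so the grammar terminates with probability one. The term $E^i(a)$ gives
$a$ exactly when the rule $E(x)\to x$ is chosen $i$ times. Hence
\[
P(a^n)=2^{-n}\prod_{i=0}^{n-1}2^{-i}=2^{-n(n+1)/2}.
\]

Now let $M$ be any LOHMM. The probability of a step through a given clause,
with given choices for its unbound variables, is the probability of the clause
times a bounded number of selection probabilities. All these factors come from
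a finite set. So there is a $\delta>0$ such that every step of positive
probability has probability at least $\delta$. A run that produces $w$ has
$|w|+2$ steps, including the initial and the final one. Thus $P_M(w)=0$ or
$P_M(w)\ge\delta^{|w|+2}$. For large $n$, however, we have
$0<P(a^n)<\delta^{n+2}$. \eop

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Abney, S., McAllester, D., \& Pereira, F. (1999). Relating probabilistic
grammars and automata. In \emph{Proceedings of ACL-1999}, pp.~542--549.
\item Bloem, R., \& Engelfriet, J. (2000). A comparison of tree transductions
defined by monadic second order logic and by attribute grammars. \emph{Journal
of Computer and System Sciences}, 61(1), 1--50.
\item Book, R., \& Greibach, S. (1970). Quasi-realtime languages.
\emph{Mathematical Systems Theory}, 4, 97--111.
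\item Chi, Z. (1999). Statistical properties of probabilistic context-free
grammars. \emph{Computational Linguistics}, 25(1), 131--160.
\item Damm, W. (1982). The IO- and OI-hierarchies. \emph{Theoretical Computer
Science}, 20, 95--207.
\item Denkinger, T. (2016). An automata characterisation for multiple
context-free languages. In \emph{Proceedings of DLT-2016}, pp.~138--150.
\item Doner, J. (1970). Tree acceptors and some of their applications.
\emph{Journal of Computer and System Sciences}, 4(5), 406--451.
\item Engelfriet, J., Inaba, K., \& Maneth, S. (2021). Linear-bounded
composition of tree-walking tree transducers: Linear size increase and
complexity. \emph{Acta Informatica}, 58, 95--152.
\item Engelfriet, J., Maletti, A., \& Maneth, S. (2018). Multiple context-free
tree grammars: Lexicalization and characterization. \emph{Theoretical Computer
Science}, 728, 29--99.
\item Engelfriet, J., \& Maneth, S. (1999). Macro tree transducers, attribute
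grammars, and MSO definable tree translations. \emph{Information and
Computation}, 154(1), 34--91.
\item Engelfriet, J., \& Maneth, S. (2002). Output string languages of
compositions of deterministic macro tree transducers. \emph{Journal of Computer
and System Sciences}, 64(2), 350--395.
\item Engelfriet, J., \& Schmidt, E.~M. (1977--78). IO and OI, Parts I and II.
\emph{Journal of Computer and System Sciences}, 15(3), 328--353, and 16(1),
67--99.
\item Engelfriet, J., \& Vogler, H. (1985). Macro tree transducers.
\emph{Journal of Computer and System Sciences}, 31(1), 71--146.
\item Fischer, M.~J. (1968). Grammars with macro-like productions. In
\emph{Proceedings of the 9th Annual Symposium on Switching and Automata
Theory}, pp.~131--142.
\item Fischer, P.~C., Meyer, A., \& Rosenberg, A. (1970). Time-restricted
sequence generation. \emph{Journal of Computer and System Sciences}, 4(1),
50--73.
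\item F\"ul\"op, Z. (1981). On attributed tree transducers. \emph{Acta
Cybernetica}, 5, 261--279.
\item F\"ul\"op, Z., \& Vogler, H. (1998). \emph{Syntax-Directed Semantics:
Formal Models Based on Tree Transducers}. Springer.
\item Hartmanis, J., \& Stearns, R. (1965). On the computational complexity of
algorithms. \emph{Transactions of the American Mathematical Society}, 117,
285--306.
\item Huet, G. (1997). The zipper. \emph{Journal of Functional Programming},
7(5), 549--554.
\item Kersting, K., De Raedt, L., \& Raiko, T. (2006). Logical hidden Markov
models. \emph{Journal of Artificial Intelligence Research}, 25, 425--456. Also
arXiv:1109.2148.
\item Knuth, D. (1968). Semantics of context-free languages. \emph{Mathematical
Systems Theory}, 2, 127--145.
\item Lohrey, M. (2026). Ranked MSO-enumeration over compressed words.
arXiv:2606.03947.
\item Lohrey, M., \& Schmid, M.~L. (2024). MSO-enumeration over SLP-compressed
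unranked forests. arXiv:2403.03067.
\item Nguy\^en, L.~T.~D. (2024). Two or three things I know about tree
transducers. arXiv:2409.03169.
\item Seki, H., Matsumura, T., Fujii, M., \& Kasami, T. (1991). On multiple
context-free grammars. \emph{Theoretical Computer Science}, 88(2), 191--229.
\item Thatcher, J., \& Wright, J. (1968). Generalized finite automata theory
with an application to a decision problem of second-order logic.
\emph{Mathematical Systems Theory}, 2, 57--81.
\item Vijay-Shanker, K., Weir, D., \& Joshi, A. (1987). Characterizing
structural descriptions produced by various grammatical formalisms. In
\emph{Proceedings of ACL-1987}, pp.~104--111.
\end{list}

\end{document}
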